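# A Short Proof of the Bribery and Control Classification for Llull and Copeland Voting

Claude

*Autonomous unpublished manuscript*

## Abstract

In a Copeland$^\alpha$ election, a candidate earns one point for each head-to-head victory and $\alpha$ points for each tie. For every rational $\alpha\in[0,1]$, Faliszewski, Hemaspaandra, Hemaspaandra, and Rothe classified each of the twenty-two standard control problems as NP-complete or in P, and showed that constructive and destructive bribery are NP-complete. We give a short, self-contained proof of these two theorems. Like the original, it covers the unique-winner and nonunique-winner models, and both rational and irrational voters.

All our hardness proofs start from one elementary gap version of the hitting set problem. In the resulting elections, the preferred candidate either can be made the only winner or cannot be made a winner at all. No hardness proof then needs to distinguish cases according to the value of $\alpha$, the winner model, or the tie-handling rule.

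## 1 Introduction

### 1.1 Background: The Systems of Llull and Copeland

One of the oldest ways to choose among many candidates is to compare them two at a time and count victories. Ramon Llull proposed such a procedure in the thirteenth century [HP01], and Copeland proposed one in 1951 [Cop51]. They differ in the reward for a tied comparison, which is one point for Llull and is usually taken to be half a point for Copeland. The family Copeland$^\alpha$ of [FHHR08] lets the reward be any rational $\alpha\in[0,1]$.

### 1.2 Earlier Work on Control and Bribery

Bartholdi, Tovey, and Trick [BTT92] asked how hard it is for an election's chair to make a chosen candidate win by adding, deleting, or partitioning candidates or voters. Hemaspaandra, Hemaspaandra, and Rothe [HHR07] introduced the destructive versions, in which the chair wants a chosen candidate to lose.

Faliszewski, Hemaspaandra, Hemaspaandra, and Rothe settled all these questions for Copeland$^\alpha$, along with the corresponding bribery questions ([FHHR08, Theorems 3.1 and 4.1]; the journal version is [FHHR09]). Ties account for much of the length of their proof. The control classification in [FHHR08] rests on sixteen hardness theorems, including four for partitioning candidates, three for deleting voters, and five for partitioning voters.

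Later work strengthens individual entries of the classification. Betzler and Uhlmann [BU09] study the parameterized complexity of adding and deleting candidates, and Chen et al. [CFNT17] prove the constructive versions of these problems hard for a constant number of voters. Yang [Yan20] treats adding and deleting voters under nearly single-peaked preferences. Coincidences between control types are studied in [HHM20] and, for Llull and Copeland voting in particular, in [CCF+26]. We know of no later proof of the whole classification.

### 1.3 Outline of the Proof

We replace the sixteen hardness theorems with five, and the two bribery constructions with one. Three things make this possible.

1. **A gap in the starting problem.** In our instances, either some $h$ elements meet every given set *twice*, or any $h+1$ elements *miss* two of the sets. A single hit would produce a tie, and the gap steps over that possibility.
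2. **One gadget for candidate partitions.** A regular tournament and two extra candidates turn our instance for deleting candidates into an instance for all four partition problems.
3. **One election for voter control.** The same three kinds of votes serve for deleting, adding, and partitioning voters, for both constructive and destructive goals. A variant handles bribery.

Several ingredients come from [FHHR08]. For candidate control, these are representing constraints by rival candidates, padding with regular tournaments, enforcing a budget through a rival, and attaching a second election to a deletion instance. For voter control and bribery, they are the general shape of the votes, a duplicated rival, a three-cycle of auxiliary candidates, and an extra candidate who wins the second subelection. The polynomial-time algorithms are also theirs, and we only shorten the analysis.

The gap lemma adapts the familiar device of merging clauses in promise satisfiability (see [AGH17]). That a vote and its reverse cancel is folklore. The only result we use without proof is the NP-completeness of the independent set problem [GJ79].

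### 1.4 Organization

Section 2 gives the definitions and the gap lemma. Section 3 treats bribery. Section 4 treats candidate control and then voter control. The microbribery and fixed-parameter results of [FHHR08] are separate theorems and are not considered here.

## 2 Preliminaries

### 2.1 Elections

An *election* $(C,V)$ has a finite candidate set $C$ and a finite collection $V$ of voters. A *rational* voter ranks $C$ in a strict linear order. An *irrational* voter states a strict preference on each pair of candidates, not necessarily transitively. Candidate $c$ *defeats* $d$ if more voters prefer $c$ to $d$ than $d$ to $c$. If neither defeats the other, they *tie*. A *Condorcet winner* defeats all other candidates.

Throughout, $\alpha$ is a fixed rational number with $0\le\alpha\le1$.

**Definition 2.1.** For $c\ne d$, let $\mathrm{pts}(c,d)$ be $1$, $\alpha$, or $0$ according to whether $c$ defeats, ties, or is defeated by $d$. Let $\mathrm{pts}(c,c)=0$. For $c\in T\subseteq C$, put
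$$\mathrm{score}_T(c)=\sum_{d\in T}\mathrm{pts}(c,d).$$
The *Copeland$^\alpha$ winners* of $(T,V)$ are the members of $T$ of maximum score.

When the voters are understood, we speak of "the election $T$." A set appearing in a vote stands for its members in an arbitrary fixed order, unless we say otherwise.

Among $m$ candidates, one who suffers $j$ defeats scores at most $m-1-j$, with equality if that candidate has no ties. This gives two useful facts.

**Observation 2.2.**

1. A candidate who has no ties and suffers fewer defeats than every other candidate is the unique winner. In particular, a Condorcet winner is the unique winner.
2. A candidate who defeats all others with at most one exception outscores every candidate who is defeated at least twice.

### 2.2 Bribery and Control Problems

All our problems have the following form.

**Given:** An election, a distinguished candidate $p$, and any pool or budget $\ell$ that the action requires.

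**Question (constructive):** Does some permitted action make $p$ a winner?

**Question (destructive):** Does some permitted action make $p$ not a winner?

This is the *nonunique-winner model*. In the *unique-winner model*, "a winner" is replaced by "the unique winner." The actions are as follows.

- **Bribery:** Replace the preferences of at most $\ell$ voters.
- **AC and AC$_u$:** Add candidates from a pool of *spoilers*, on whom the voters' preferences are given. AC allows at most $\ell$ additions, and AC$_u$ allows any number.
- **DC:** Delete at most $\ell$ candidates other than $p$.
- **AV and DV:** Add at most $\ell$ voters from a pool, or delete at most $\ell$ voters.
- **PC:** Partition $C$ into $C_1,C_2$. The survivors of $(C_1,V)$ meet all of $C_2$ in a final round.
- **RPC:** Partition $C$ into $C_1,C_2$. The survivors of $(C_1,V)$ and $(C_2,V)$ meet in a final round.
- **PV:** Partition $V$ into $V_1,V_2$. The survivors of $(C,V_1)$ and $(C,V_2)$ meet in a final round.

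All voters take part in a final round. Under the tie-handling rule TP (ties promote), every winner of a first-stage round survives. Under TE (ties eliminate), only a unique winner survives. This gives eleven types of control. The prefixes CC and DC indicate the constructive and destructive goals, as in CCPV-TE or DCDC.

### 2.3 NP-Complete Problems and Reductions

**Name:** IndependentSet.

**Given:** A graph $G_0$ and an integer $k_0$ with $1\le k_0\le|V(G_0)|$.

**Question:** Does $G_0$ have $k_0$ pairwise nonadjacent vertices?

**Lemma 2.3 (gap lemma).** From an IndependentSet instance one can compute, in polynomial time, integers $k\ge6$ and $h\ge5k$, a set $N$ of $h+k$ elements, and a nonempty family $\mathcal S$ of four-element subsets of $N$, with the following properties.

- **Yes case.** If the answer is yes, some $K\subseteq N$ with $|K|=h$ satisfies $|K\cap S|\ge2$ for all $S\in\mathcal S$.
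- **No case.** If the answer is no, every subset of $N$ with at most $h+1$ elements is disjoint from at least two members of $\mathcal S$.

**Proof.** Let $k=6k_0$. Form a graph $G$ from six disjoint copies of $G_0$ by adding $5k$ vertices, each adjacent to every other vertex of $G$. Let $N=V(G)$ and $h=|N|-k\ge5k$. Let $\mathcal S$ consist of all unions of two disjoint edges of $G$. The independence number of $G$ is six times that of $G_0$.

In the yes case, let $K$ be the complement of an independent set of size $k$. It meets every edge, so it meets every member of $\mathcal S$ at least twice.

In the no case, independent sets of $G$ have size at most $k-6$, so vertex covers have size at least $h+6$. Let $|A|\le h+1$. A maximal matching of $G-A$ has at least three edges, since otherwise its endpoints together with $A$ would be a vertex cover of size at most $h+5$. Pairing these edges gives at least two members of $\mathcal S$ disjoint from $A$. ∎

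For the rest of the paper, $N,\mathcal S,h,k$ and, in the yes case, $K$ are as in this lemma. For $u\in N$, write $\mathcal S_u=\{S\in\mathcal S\mid u\in S\}$.

Each of our reductions runs in polynomial time and has these two properties:

- In the yes case, some permitted action makes $p$ the unique winner.
- In the no case, no permitted action makes $p$ a winner.

This proves constructive hardness in both winner models. For bribery and voter control we show more: in the no case, a fixed candidate $r\ne p$ is the unique winner after every permitted action. Distinguishing $r$ instead of $p$ then proves destructive hardness in both winner models.

### 2.4 Resistance and Vulnerability

A system is *susceptible* to an attack if, on some input, the attacker's goal fails in the unaltered election but holds after a permitted action. A susceptible system is *resistant* if the decision problem is NP-hard, and *vulnerable* if it is in P. All our problems are in NP, since the outcome of a given action is easy to compute.

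**Proposition 2.4.** Copeland$^\alpha$ is susceptible to every attack of Section 2.2, in both winner models, already with rational voters.

Our constructions supply the required examples, which we collect in Section 4.3.

Control never rewrites a vote, so hardness of control for rational voters implies hardness for irrational voters. Our algorithms use only head-to-head results, so they work for both kinds of voters. **Every theorem below holds in both winner models and for both kinds of voters.**

## 3 Bribery

**Theorem 3.1** ([FHHR08]). For every rational $\alpha\in[0,1]$, Copeland$^\alpha$ is resistant to constructive and destructive bribery.

**Proof.** The candidates are $p$, $r$, the members of $Y=\{x,y,z\}$, and the members of $\mathcal S$. The budget is $k$. There are $2h+1$ voters:

1. for each $u\in N$, an *element voter* with preference $r>Y>\mathcal S-\mathcal S_u>p>\mathcal S_u$;
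2. $h-k-1$ voters with preference $p>r>Y>\mathcal S$;
3. two voters with preference $\mathcal S>p>r>Y$.

Successive voters order $Y$ as $x>y>z$, $y>z>x$, and $z>x>y$, in rotation.

In the yes case, bribe the $k$ element voters outside $K$ to rank $p$ first. Then $h+1$ voters prefer $p$ to $r$ and to each member of $Y$. For each $S\in\mathcal S$, there are $h-1+|K\cap S|\ge h+1$ voters who prefer $p$ to $S$. So $p$ is the Condorcet winner.

In the no case, consider any bribery. Initially, $r$ defeats all of $Y\cup\mathcal S$, candidate $x$ defeats all of $\mathcal S$, and the members of $Y$ defeat one another cyclically. At most $2h/3+1$ voters oppose any one of these results. Since $2h/3+1+k\le h$, all these results survive the bribery. Thus $r$ defeats everyone except possibly $p$, and every member of $Y\cup\mathcal S$ is defeated twice.

If at least $h+1$ element voters are unbribed, then $r$ also defeats $p$ and is the Condorcet winner. Otherwise, two members of $\mathcal S$ contain no element whose voter is unbribed. At most $(h-k-1)+k=h-1$ voters prefer $p$ to such a set, so $p$ is defeated twice. By Observation 2.2, $r$ is the unique winner.

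The argument does not require the bribed votes to be transitive, so it also covers irrational voters. ∎

## 4 Control

This section proves the main theorem.

**Theorem 4.1** ([FHHR08]). For every rational $\alpha\in[0,1]$, the complexity of control in Copeland$^\alpha$ is as shown in Table 1. This holds in both winner models, for rational and for irrational voters.

| Control type | Constructive | Destructive |
|---|---|---|
| AC$_u$, $\alpha\in\{0,1\}$ | V (Thm. 4.7) | V (Thm. 4.2) |
| AC$_u$, $0<\alpha<1$ | R (Thm. 4.6) | V (Thm. 4.2) |
| AC | R (Thm. 4.6) | V (Thm. 4.2) |
| DC | R (Thm. 4.8) | V (Thm. 4.2) |
| PC-TP, PC-TE, RPC-TP, RPC-TE | R (Thm. 4.10) | V (Thm. 4.3) |
| AV, DV | R (Thm. 4.12) | R (Thm. 4.12) |
| PV-TP, PV-TE | R (Thm. 4.13) | R (Thm. 4.13) |

*Table 1: R stands for resistant and V for vulnerable.*

### 4.1 Candidate Control

Say that $c\ne p$ *blocks* $p$ in an election if $c$ outscores $p$ or, in the unique-winner model, scores at least as much as $p$.

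#### 4.1.1 Destructive Candidate Control

**Theorem 4.2.** For every rational $\alpha\in[0,1]$, Copeland$^\alpha$ is vulnerable to DCAC, DCAC$_u$, and DCDC.

**Proof.** Try each $c\ne p$ as the blocker. For $p,c\in T$,
$$\mathrm{score}_T(c)-\mathrm{score}_T(p)=\sum_{d\in T}\bigl(\mathrm{pts}(c,d)-\mathrm{pts}(p,d)\bigr).$$
The term contributed by $d$ does not depend on $T$, so the sum can be maximized greedily.

When adding, first spend one unit of budget on $c$ if $c$ is a spoiler, skipping $c$ if that is impossible. Then add the spoilers with positive terms, largest first, as far as the budget allows. When deleting, remove the candidates other than $p$ and $c$ with negative terms, smallest first, as far as the budget allows. Accept if and only if some $c$ then blocks $p$. ∎

**Theorem 4.3.** For every rational $\alpha\in[0,1]$, Copeland$^\alpha$ is vulnerable to DCPC and DCRPC, under both TP and TE.

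**Proof.** First consider TP in the nonunique-winner model. The chair succeeds exactly if $p$ fails to win some election $T$ with $p\in T\subseteq C$. Indeed, a successful partition produces such a round, and any such $T$ can serve as $C_1$. Theorem 4.2 decides this condition, using deletion budget $|C|-1$.

In the other cases, we show that the chair succeeds exactly if $p$ is not the Condorcet winner. A Condorcet winner uniquely wins every round that he or she enters, so suppose $p$ is not one. If some $c$ defeats $p$, or if the rule is TE and some $c$ ties $p$, take $C_1=\{p,c\}$.

There remains TP in the unique-winner model, with $p$ undefeated. The set $D$ of candidates who tie $p$ is nonempty.

Suppose $\alpha<1$. If some $c\in D$ defeats some $d\in D$, take $C_1=\{p,c,d\}$. There $c$ scores $1+\alpha$ and $p$ only $2\alpha$. Otherwise take $C_1=C-D$, whose Condorcet winner is $p$. The final round is $D\cup\{p\}$, in which every contest is tied.

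Suppose $\alpha=1$, so that an undefeated candidate has the highest possible score. Choose $c\in D$ and take $C_1=C-\{c\}$. Since $p$ is undefeated, every survivor of $C_1$ is undefeated in $C_1$. If some survivor defeats $c$, that survivor is undefeated in the final round. Otherwise $c$ is. Either way, someone other than $p$ is a winner. ∎

#### 4.1.2 Building Elections

The next lemma lets us describe an election by its head-to-head results alone.

**Lemma 4.4** ([McG53]). Any assignment of victories and ties to the pairs of candidates can be realized by rational voters in polynomial time.

**Proof.** For each required victory of $c$ over $d$, add the votes $c>d>L$ and $\overleftarrow L>c>d$, where $L$ lists the other candidates and $\overleftarrow L$ is its reverse. These two votes cancel on every pair except $\{c,d\}$. ∎

In the *cyclic tournament* on $\{0,\dots,2q\}$, candidate $i$ defeats $i+1,\dots,i+q$ modulo $2q+1$. Each candidate has $q$ victories and $q$ defeats.

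**Lemma 4.5.** Let $P$ be a set of *contenders* containing $p$, and let $J$ be a disjoint set of *judges*. Suppose a result is prescribed for every contest between a contender and a judge. In polynomial time we can extend these results to an election on $P\cup J\cup Z$, for a set $Z$ of new candidates, such that the following hold for every subset $T$ containing $p$.

1. For each contender $c\in T$, the *lead* $\mathrm{score}_T(p)-\mathrm{score}_T(c)$ equals $\sum_{j\in J\cap T}(\mathrm{pts}(p,j)-\mathrm{pts}(c,j))$.
2. If $Z\subseteq T$, then $p$ outscores every member of $T-P$.

**Proof.** Let $q=|P|+|J|$, and let $Z$ be a cyclic tournament on $2q+1$ candidates. Contenders tie one another, and so do judges. Every contender defeats all of $Z$, and every member of $Z$ defeats all judges.

All contenders in $T$ receive the same number of points from outside $J$, which gives part 1. If $Z\subseteq T$, then $p$ scores at least $2q+1$. A member of $Z$ scores at most $q+|J|\le2q$, and a judge scores at most $q$. ∎

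#### 4.1.3 Constructive Candidate Control

**Theorem 4.6.** Copeland$^\alpha$ is resistant to CCAC for every rational $\alpha\in[0,1]$, and to CCAC$_u$ for every rational $\alpha$ with $0<\alpha<1$.

**Proof.** Apply Lemma 4.5. For CCAC, the contenders are $\{p\}\cup\mathcal S$, the budget is $h$, and we put $\gamma=1$. For CCAC$_u$, there is one more contender $r$, and we put $\gamma=\alpha$. The table lists the judges and the points that each contender receives from each of them. Here $0$ denotes a defeat, $1$ a victory, and a value strictly between them a tie.

| Judges | $p$ | $S\in\mathcal S$ | $r$ (if present) |
|---|---|---|---|
| each $u\in N$ | $\gamma$ | $0$ if $u\in S$, otherwise $\gamma$ | $1$ |
| one further judge | $0$ | $\gamma$ | $0$ |
| $h+1$ further judges | $1$ | $1$ | $\gamma$ |

The spoilers are the members of $N$. After a set $A\subseteq N$ is added, the leads of $p$ over $S$ and over $r$ are, respectively,
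$$\gamma\,(|A\cap S|-1)\qquad\text{and}\qquad(1-\gamma)(h+1-|A|).$$

In the yes case, $A=K$ gives $p$ a positive lead over every other contender, so $p$ is the unique winner.

In the no case, suppose adding $A$ makes $p$ a winner. Then $|A|\le h+1$, because of the budget or because of $r$. Some $S\in\mathcal S$ is therefore disjoint from $A$. It outscores $p$, a contradiction. ∎

**Theorem 4.7.** For $\alpha\in\{0,1\}$, Copeland$^\alpha$ is vulnerable to CCAC$_u$.

**Proof.** Every spoiler gives $p$ either zero points or one point. Dropping a spoiler of the first kind preserves the score of $p$ and raises no other score. So we need only consider subsets of the set $D$ of spoilers of the second kind.

Suppose $c$ blocks $p$ in $C\cup A$, where $A\subseteq D$. Then $c$ also blocks $p$ in $C\cup A'$ whenever $A'\subseteq A$ and $c\in C\cup A'$. This is because $p$ loses exactly $|A-A'|$ points and $c$ loses at most that many.

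Start with $A=D$ and repeat the following step. If no one blocks $p$ in $C\cup A$, accept. If a member of $C$ does, reject. Otherwise remove a blocker from $A$. By the preceding paragraph, every successful subset of $D$ stays inside $A$, and rejection occurs only if there is none. There are at most $|D|+1$ steps. ∎

**Theorem 4.8.** For every rational $\alpha\in[0,1]$, Copeland$^\alpha$ is resistant to CCDC.

**Proof.** Apply Lemma 4.5 with contenders $\{p\}\cup\mathcal S$ and the following judges.

1. Each $u\in N$ loses to the members of $\mathcal S_u$ and defeats all other contenders.
2. Three further judges lose to $p$ and defeat all of $\mathcal S$.

Call the resulting election $F$, and let the budget be $h$. The theorem follows from the next claim, whose extra unit of slack we will need for partitions.

**Claim 4.9.** In the yes case, $p$ is the unique winner of $F-K$. In the no case, $p$ is not a winner of $F-D$ for any $D\subseteq F-\{p\}$ with $|D|\le h+1$.

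In the yes case, the lead of $p$ over each $S\in\mathcal S$ is $3-|S-K|\ge1$.

In the no case, let $A$ consist of $D\cap N$ together with one element from each set in $D\cap\mathcal S$. Since $|A|\le h+1$, some $S\in\mathcal S$ is disjoint from $A$. Neither the candidate $S$ nor any of its four elements is in $D$. So $S$ receives four points from the judges, while $p$ receives at most three. ∎

**Theorem 4.10.** For every rational $\alpha\in[0,1]$, Copeland$^\alpha$ is resistant to CCPC and CCRPC, under both TP and TE.

**Proof.** Let $q=h+4$. Extend $F$ by two candidates $b,w$ and a cyclic tournament $X$ on $2q+1$ candidates, with the following results.

1. Every member of $X\cup\{b\}$ defeats all of $F$.
2. Candidate $w$ defeats all of $X$ and loses to all of $F\cup\{b\}$.
3. Exactly $h+2$ members of $X$ defeat $b$, and $b$ defeats the others.

The new candidates have no ties, and each of them has the same result against all members of $F$.

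In the yes case, take $C_1=X\cup\{b,w\}\cup K$ and $C_2=F-K$. Within $C_1$, candidate $w$ suffers $h+1$ defeats, $b$ suffers $h+2$, and everyone else suffers at least $q$. So $w$ is the unique winner of $C_1$. By Claim 4.9, $p$ is the unique winner of $C_2$. The final round is $\{p,w\}$ for RPC and $(F-K)\cup\{w\}$ for PC. Candidate $p$ uniquely wins both.

In the no case, suppose some partition makes $p$ a winner. Then $p$ is a winner of every round that he or she enters. Let $T$ be such a round, and note that $p$ earns points only from $F\cup\{w\}$. This has two consequences.

- $T$ does not contain $b$. Otherwise $b$, who defeats all of $F\cup\{w\}$ including $p$, would outscore $p$.
- $T$ contains at most one member of $X$. Otherwise one of them would score at least $|T\cap F|+1$, while $p$ scores at most $|T\cap F|$.

Let $R$ be the part of the partition containing $p$, and let $B$ be the other part. Fix a round $T\supseteq R$: either $R$ holds a first-stage round, or all of $R$ enters the final round. By the two facts above, $B$ contains $b$ and all but at most one member of $X$. Moreover, $b$ is absent from the final round. Hence $B$ holds a first-stage round, and $b$ is not its unique winner.

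Within $B$, candidate $b$ suffers at most $h+2$ defeats. By Observation 2.2, some other candidate must also suffer at most $h+2$. Each member of $X\cap B$ suffers at least $q-1=h+3$ defeats, and each member of $F\cap B$ suffers at least $2q$. So that candidate is $w$, who suffers $1+|F\cap B|$ defeats. It follows that $|F\cap B|\le h+1$.

Thus $T$ omits at most $h+1$ members of $F$. By Claim 4.9, some candidate outscores $p$ in $T\cap F$. The candidates outside $F$ give the two of them equal points, so that candidate also outscores $p$ in $T$. This is a contradiction. ∎

### 4.2 Voter Control

Let $C=\{p,r,r'\}\cup\mathcal S$, and let $V$ consist of the following $2h+k+1$ voters:

1. for each $u\in N$, an *element voter* with preference $r>r'>\mathcal S-\mathcal S_u>p>\mathcal S_u$;
2. $h-1$ voters with preference $p>r>r'>\mathcal S$;
3. two voters with preference $\mathcal S>p>r>r'$.

**Lemma 4.11.** In the yes case, deleting the $k$ element voters outside $K$ makes $p$ the Condorcet winner. In the no case, $r$ is the unique winner of $(C,U)$ whenever $U$ consists of at least $2h$ voters from $V$ and any number of additional voters with preference $r>r'>\mathcal S>p$.

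**Proof.** In the yes case, $2h+1$ voters remain. Of these, $h+1$ prefer $p$ to $r$ and $r'$. For each $S\in\mathcal S$, there are $h-1+|K\cap S|\ge h+1$ who prefer $p$ to $S$.

Consider the no case. At most two voters rank a member of $\mathcal S$ above $r$ or $r'$, so both $r$ and $r'$ defeat all of $\mathcal S$. Candidate $r'$ immediately follows $r$ in every vote, so $r'$ loses to $r$ and scores exactly one point less. By Observation 2.2, it remains to show that $p$ is defeated twice.

At most $h+1$ voters prefer $p$ to $r$ or $r'$. So if $U$ has at least $h+2$ element voters, both $r$ and $r'$ defeat $p$. Otherwise, two members of $\mathcal S$ contain no element whose voter is in $U$. At most $h-1<|U|/2$ voters prefer $p$ to such a set, so both sets defeat $p$. ∎

**Theorem 4.12.** For every rational $\alpha\in[0,1]$, Copeland$^\alpha$ is resistant to CCDV, DCDV, CCAV, and DCAV.

**Proof.** For deleting voters, use $(C,V)$ with budget $k$. At least $2h+1$ voters remain after any permitted deletion, so Lemma 4.11 gives the properties required in Section 2.3.

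For adding voters, use the same election and budget, with a pool containing the reverse of each vote in $V$. Adding the reverse of a vote changes every head-to-head margin exactly as deleting that vote does. The attainable outcomes are therefore the same. ∎

**Theorem 4.13.** For every rational $\alpha\in[0,1]$, Copeland$^\alpha$ is resistant to CCPV and DCPV, under both TP and TE.

**Proof.** Put a new candidate $s$ last in every vote of $V$. Add $k+1$ *new* voters with preference $s>r>r'>\mathcal S>p$. In the whole electorate, a majority ranks $s$ last. If $s$ is ignored, $h+2k+1$ voters rank $r$ first and only $h+1$ do not. So $p$ defeats $s$, and $r$ is the Condorcet winner.

In the yes case, let $V_2$ consist of the $k+1$ new voters and the $k$ element voters outside $K$. Let $V_1$ contain the rest. Then $s$ is the Condorcet winner for $V_2$, and by Lemma 4.11, $p$ is the Condorcet winner for $V_1$. Candidate $p$ defeats $s$ in the final round.

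In the no case, consider any partition. It suffices to show that $r$ uniquely wins one subelection. Then $r$ survives under either tie-handling rule and, as the Condorcet winner, uniquely wins the final round.

In at least one part, say $V_2$, a strict majority ranks $r$ first when $s$ is ignored. If $r$ also defeats $s$ there, then $r$ is the Condorcet winner for $V_2$. Otherwise $V_2$ contains at most $k+1$ voters from $V$, since only the new voters prefer $s$ to $r$.

In that case $V_1$ contains at least $2h$ voters from $V$ and at most $k+1<2h$ new voters. So $s$ loses every contest in that subelection, which gives each other candidate one extra point. By Lemma 4.11, $r$ is its unique winner. ∎

### 4.3 Susceptibility

**Proof of Proposition 2.4.** Apply the constructions to any yes instance of IndependentSet.

For bribery and voter control, $r$ is initially the Condorcet winner, and an action makes $p$ the unique winner. This covers both the constructive and the destructive goals.

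In Theorems 4.6 and 4.8, every member of $\mathcal S$ initially outscores $p$, and in Theorem 4.10, $b$ does. In each case an action makes $p$ the unique winner. The CCAC example also serves for CCAC$_u$, for every $\alpha$.

For destructive control by adding candidates, take $C=\{p\}$ and one spoiler who defeats $p$. For deleting or partitioning candidates, use $F-K$. Its unique winner $p$ is defeated by any $u\in N-K$. The chair can delete everyone except $p$ and $u$, or can choose $C_1=\{p,u\}$. ∎

This establishes every entry of Table 1 and completes the proof of Theorem 4.1.

## 5 Conclusions

All the hardness results in the bribery and control classification of Copeland$^\alpha$ follow from one gap lemma by counting votes and defeats. The constructed elections do not depend on $\alpha$, on the winner model, or on the tie-handling rule. The only hardness proof that restricts $\alpha$ is the one for adding an unlimited number of candidates, and that problem is in P at the two excluded values. It would be interesting to see whether the same gap shortens the control proofs for other systems based on head-to-head contests.
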